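\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}

\title{An Optimal Merge Rule for the Distributed and Incremental SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hierarchical SVD of Iwen and Ong approximates the $d$ leading
singular values and left singular vectors of a matrix by merging partial
SVDs over $q$ levels. We determine how accurate such a method can be.
If each node sends $k\ge d$ vectors, a partial shrinkage of the singular
values gives a squared error within the factor
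$1+d/k+\cdots+(d/k)^q$ of the best rank $d$ error. For large $d$ this
constant is shown to be optimal among all deterministic rules that select
and rescale singular vectors. When $k>d$ and $q\ge2$, neither truncation
nor Frequent Directions attains it. The method is stable under errors at
every node. For $k=d$ the optimal constant is $q+1$, and we show that
randomized truncation reduces it to $O(\sqrt q)$ on every tree. For $M$
purely incremental updates, a deterministic rule reduces the constant
from $M$ to $(1+o(1))M/\ln M$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\C^{D\times N}$ have the singular value decomposition (SVD)
\[
  A=U\Sigma V^*,
\]
and let $(A)_d$ be a best rank $d$ approximation of $A$. In principal
component analysis and model reduction one often has $N\gg D$, and only
the first $d$ columns of $U\Sigma$ are wanted. The error of an
approximation $B$ to these columns is naturally measured by
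\begin{equation}\label{eq:dist}
  \dist(B,A):=\min_{W\text{ unitary}}\|B-AW\|_\F,
\end{equation}
where zero columns are appended so that the sizes agree. We say that a
method returning at most $d$ columns has \emph{ratio} $\gamma$ if
$\dist(B,A)^2\le\gamma\|A-(A)_d\|_\F^2$ for every $A$.

When the columns of $A$ are spread over a network, $B$ can be computed
along a tree. Each leaf sends a truncated SVD of its block to its parent,
which concatenates what it receives and truncates again. The main theorem
of Iwen and Ong \cite[Theorem 3]{IO} states that with $q$ levels of
merging, and $d$ vectors in each message,
\begin{equation}\label{eq:IO}
  \dist(B,A)\le\big((1+\sqrt2)^{q+1}-1\big)\,\|A-(A)_d\|_\F .
\end{equation}

Better estimates are available. Recursive truncation of block matrices
was analyzed by Hackbusch \cite{Hack}. For column blocks, Himpe, Leibner
and Rave showed that the squares of the local errors add up
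\cite[Theorem 3.3 and Remark 3.8]{HLR}. Each level discards at most
$\|A-(A)_d\|_\F^2$, so this gives the ratio $q+1$, which we regard as
known. One can also send $k>d$ vectors. For a single level this is the
distributed PCA method of \cite{FSS,BKLW}, and \cite{CEMMP} gives the
constant $1+d/k$. Over $q$ levels the exact ratio of truncation is
$1+qd/k$ (Remark~\ref{rem:trunc}). A second approach is Frequent
Directions \cite{Lib,GLPW}, which subtracts $\sigma_{k+1}^2$ from the
$k$ retained squared singular values. It can be run on any tree, and the
proof of \cite[Theorem 1.2]{GLPW} gives the ratio $(k+1)/(k+1-d)$. The
best guarantee from these two approaches is therefore
\begin{equation}\label{eq:known}
  \min\Big\{1+\frac{qd}{k},\ \frac{k+1}{k+1-d}\Big\}.
\end{equation}
Rules between the two have been proposed; for example, \cite{DGP}
shrinks only some of the singular values. The space lower bounds in
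\cite{GLPW} hold up to unspecified constants and do not involve the depth.

In this paper we subtract the fraction $1-d/k$ of $\sigma_{k+1}^2$, and
prove that the resulting method has ratio
\begin{equation}\label{eq:new}
  1+\frac dk+\Big(\frac dk\Big)^2+\cdots+\Big(\frac dk\Big)^q
\end{equation}
on every tree of height $q$ (Theorem~\ref{thm:main}). This is smaller
than \eqref{eq:known} whenever $k>d$, $q\ge2$ and
$(d/k)^q>1/(k+1-d)$. The last condition holds for all large $d$ if $q$
and $d/k$ are fixed. In that limit, \eqref{eq:new} is the exact optimum
over all deterministic rules that select and rescale singular vectors
(Theorem~\ref{thm:lower}). Both statements extend to message sizes that
vary with the level. Even a deterministic rule that forms arbitrary
linear combinations, with coefficients depending on inner products, can
gain at most a constant factor (Theorem~\ref{thm:general}).

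In the original setting $k=d$, these results show that the ratio $q+1$
is a barrier for deterministic merging on general trees. We pass it in
two ways. Randomized truncation has expected ratio $O(\sqrt q)$ on every
tree, so that the factor in \eqref{eq:IO} becomes $O(q^{1/4})$
(Theorem~\ref{thm:random}). For $M$ sequential updates, where truncation
has ratio $M$, a deterministic rule has ratio $(1+o(1))M/\ln M$
(Theorem~\ref{thm:chain}).

Section~\ref{sec:method} presents the algorithm, its error bound, its
stability and its cost. Section~\ref{sec:lower} constructs the worst-case
inputs. Section~\ref{sec:beyond} treats the randomized and the
incremental variants.

\section{A Hierarchical SVD with Partial Shrinkage}\label{sec:method}

Truncation loses accuracy with depth because the same unimportant
directions can displace important ones at every level. Shrinkage wears
such directions down, but it also wears down the important ones. The rule
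below uses as much shrinkage as the error estimate for a single level can
absorb without getting worse.

\subsection{Mathematical Preliminaries}

The blocks of $A=[A^1|\cdots|A^M]$ are placed at the leaves of a rooted
tree of height $q\ge1$. The root has depth $0$. In \cite{IO} this is the
complete $n$-ary tree, with $M=n^q$. A node $v$ receives a matrix $C_v$,
which is its block if $v$ is a leaf, and the concatenation of its
children's messages otherwise. If $v$ has depth $p\ge1$, it sends a
message $B_v$ with at most $k_p$ columns, where $k_p\ge d$. The root
returns a matrix $B$ with at most $d$ columns. By appending zero rows we
may assume that $D>k_p$ for all $p$.

We write $\preceq$ for the semidefinite order and
$\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. All projectors are
orthogonal. Let $\Pi$ be the projector onto $d$ leading left singular
vectors of $A$, and set
\[
  Q=I-\Pi,\qquad G=AA^*,\qquad \eta=\tr(QG)=\|A-(A)_d\|_\F^2 .
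\]

The solution of the orthogonal Procrustes problem gives
$\dist(B,A)^2=\|A\|_\F^2+\|B\|_\F^2-2\|A^*B\|_*$, where $\|\cdot\|_*$
is the nuclear norm. Hence $\dist(B,A)$ depends only on $BB^*$ and
$AA^*$. It is their Bures--Wasserstein distance \cite{BJL}, and it
satisfies the triangle inequality.

\begin{lemma}\label{lem:dist}
The distance \eqref{eq:dist} has the following properties.
\begin{enumerate}
\item[(a)] If $P$ is a projector with $PB=B$, then
  $\|A-PA\|_\F\le\dist(B,A)$.
\item[(b)] If $BB^*=\sum_iY_iY_i^*$ and $AA^*=\sum_iX_iX_i^*$, with $X_i$
  and $Y_i$ of equal size, then
  $\dist(B,A)^2\le\sum_i\|Y_i-X_i\|_\F^2$.
\item[(c)] If $BB^*\preceq AA^*$, then
  $\dist(B,A)^2\le\|A\|_\F^2-\|B\|_\F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply $B-AW$ by $I-P$. For (b), replace $B$ by
$[Y_1|Y_2|\cdots]$ and $A$ by $[X_1|X_2|\cdots]$, and take $W=I$.
For (c), apply (b) with $X_1=Y_1=B$, $X_2=(AA^*-BB^*)^{1/2}$ and $Y_2=0$.
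\end{proof}

\subsection{The Algorithm}

Put $\rho_p=d/k_p$ and $\theta_p=1-\rho_p$. When every $k_p$ equals $d$,
Algorithm~\ref{alg:main} is the method of \cite{IO}. Replacing $\theta_p$
by $0$ gives truncation, and replacing it by $1$ gives Frequent
Directions.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{A $q$-level SVD with partial shrinkage.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The blocks of $A$, a tree of height $q$, and ranks
  $k_1,\dots,k_q\ge d$.
\ENSURE $B\in\C^{D\times d}$, approximating the first $d$ columns of
  $U\Sigma$.
\FOR{$p=q,\dots,1$, and in parallel for the nodes $v$ of depth $p$}
\STATE Compute the singular values $\sigma_j$ and left singular vectors
  $u_j$ of $C_v$.
\STATE Send the matrix $B_v$ with columns
  $(\sigma_j^2-\theta_p\sigma_{k_p+1}^2)^{1/2}\,u_j$, $j=1,\dots,k_p$.
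\ENDFOR
\STATE Compute the SVD at the root and return
  $B=[\sigma_1u_1|\cdots|\sigma_du_d]$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Justification}

We begin with a single node. The next lemma compares the energy lost in
the range of $\Pi$ with the energy present, and the energy lost, in the
range of $Q$.

\begin{lemma}\label{lem:node}
Let $S\succeq0$, $k\ge d$, $\rho=d/k$ and $0\le\theta\le1-\rho$. Let $P$
project onto $k$ leading eigenvectors of $S$, and set
\[
  \delta=\lambda_{k+1}(S),\qquad E=S(I-P)+\theta\delta P,\qquad
  z=\delta\tr(QP).
\]
Then $\tr(QS)\ge z$, $\ \tr(QE)\ge\theta z$, and $\tr(\Pi E)\le\rho z$.
\end{lemma}

\begin{proof}
The first two claims follow from $S\succeq\delta P$ and
$E\succeq\theta\delta P$. For the third, note that
\[
  E\preceq\delta(I-P)+\theta\delta P\preceq\delta(I-\rho P).
\]
Since $\tr(\Pi P)=k-\tr(QP)$ and $\rho k=d$, we obtain
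$\tr(\Pi E)\le\delta\big(d-\rho k+\rho\tr(QP)\big)=\rho z$.
\end{proof}

To follow these three quantities through the tree, define
\begin{equation}\label{eq:gamma}
  \gamma_0=1,\qquad
  \gamma_p=\max\{\gamma_{p-1},\ 1+\rho_p\gamma_{p-1}\},\quad
  p=1,\dots,q.
\end{equation}
If every $k_p$ equals $k$, then $\gamma_q$ is the sum \eqref{eq:new}.

\begin{thm}\label{thm:main}
For every $A$ and every tree of height $q$, the output of
Algorithm~\ref{alg:main} satisfies
\[
  \dist(B,A)^2\le\|A\|_\F^2-\|B\|_\F^2\le\gamma_q\,\|A-(A)_d\|_\F^2 .
\]
\end{thm}

\begin{proof}
For a node $v$ of depth $p\ge1$, apply Lemma~\ref{lem:node} to
$S_v=C_vC_v^*$ with $k=k_p$ and $\theta=\theta_p$. The matrix $E$ of the
lemma is then $E_v=S_v-B_vB_v^*$. Let $z_p$ be the sum of the numbers $z$
over all nodes of depth $p$.

For $0\le p\le q$, let $F_p$ be the concatenation of the matrices $C_v$
at depth $p$, the matrices $E_v^{1/2}$ at depths greater than $p$, and
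the blocks at leaves of depth less than $p$. Telescoping gives
$F_pF_p^*=G$. In particular,
\begin{equation}\label{eq:budget}
  \|QF_p\|_\F^2\le\eta,\qquad p=0,\dots,q.
\end{equation}
Set $y_p=\eta-\sum_{i>p}\theta_iz_i$. By \eqref{eq:budget} and the first
two claims of Lemma~\ref{lem:node}, we have $0\le z_p\le y_p$ for
$p\ge1$. We show by induction that
\begin{equation}\label{eq:induct}
  \sum_{i=1}^p\rho_iz_i\le(\gamma_p-1)\,y_p .
\end{equation}
Both sides vanish for $p=0$. If \eqref{eq:induct} holds for $p-1$, then
\[
  \sum_{i=1}^p\rho_iz_i\le
  \rho_pz_p+(\gamma_{p-1}-1)(y_p-\theta_pz_p).
\]
The right side is affine in $z_p$. It equals $(\gamma_{p-1}-1)y_p$ at
$z_p=0$, and $\rho_p\gamma_{p-1}y_p$ at $z_p=y_p$. Both values are at
most $(\gamma_p-1)y_p$, which proves \eqref{eq:induct}.

Since $y_q=\eta$, the third claim of Lemma~\ref{lem:node} now gives
$\sum_v\tr(\Pi E_v)\le(\gamma_q-1)\eta$. The root $r$ keeps its $d$
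largest singular values, so $\|B\|_\F^2\ge\|\Pi C_r\|_\F^2$. Therefore
\begin{equation}\label{eq:final}
  \|F_0\|_\F^2-\|B\|_\F^2\le\|QF_0\|_\F^2+\sum_{v\ne r}\tr(\Pi E_v)
  \le\gamma_q\eta .
\end{equation}
As $BB^*\preceq F_0F_0^*=G$, Lemma~\ref{lem:dist}(c) completes the proof.
\end{proof}

In particular, recovery is exact when $\rank A\le d$. The same argument
covers corrupted data, transmission errors and backward errors of the
local SVDs, with no restriction on their size.

\begin{coro}\label{cor:stable}
Suppose that each node $v$, including the leaves and the root, works with
$C_v+\Psi_v$ in place of $C_v$. Let $\epsilon_p^2$ be the sum of
$\|\Psi_v\|_\F^2$ over depth $p$, and let
$\epsilon=\epsilon_0+\cdots+\epsilon_q$. Then
\[
  \dist(B,A)\le\sqrt{\gamma_q}\,\|A-(A)_d\|_\F
  +(1+\sqrt{\gamma_q})\,\epsilon .
\]
\end{coro}

\begin{proof}
Define $E_v$ and $F_p$ from the perturbed matrices, leaving the blocks of
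depth less than $p$ in $F_p$ unperturbed, and put $F_{q+1}=A$. Removing
the perturbations of depth $p$ from $F_p$ gives a matrix $F$ with
$FF^*=F_{p+1}F_{p+1}^*$. Thus $\dist(F_p,F_{p+1})\le\epsilon_p$, and so
$\dist(F_p,A)\le\epsilon$. Consequently \eqref{eq:budget} holds with
$(\sqrt\eta+\epsilon)^2$ in place of $\eta$. The derivation of
\eqref{eq:final} used only \eqref{eq:budget} and Lemma~\ref{lem:node}, so
$\dist(B,F_0)\le\sqrt{\gamma_q}(\sqrt\eta+\epsilon)$. Now apply the
triangle inequality.
\end{proof}

\begin{remark}\label{rem:trunc}
With $\theta=0$, Lemma~\ref{lem:node} gives $z_p\le\eta$, so truncation
to rank $k$ has ratio $1+qd/k$. A version of the familiar bad input for
the incremental SVD \cite{DGP} shows that this is sharp on every complete
$n$-ary tree, $n\ge2$. Let $[X|Y]$ have orthonormal columns, $d$ in $X$
and $k$ in $Y$, and let $0<c<1$. Place $[\sqrt c\,X|Y]$ at one leaf. For
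each of its $q$ ancestors, place $\sqrt c\,X$ at one leaf below another
child. All remaining blocks are zero. Every copy of $X$ is discarded, so
the squared error is at least $(q+1)cd+k-d$, while $\eta\le k$. Now let
$c\to1$.
\end{remark}

\subsection{Parallel Cost}

Shrinkage adds $O(k_p)$ operations to each local SVD and requires no
extra communication. The cost model of \cite{IO} therefore applies with
$k_p$ in place of $d$. For example, take $d=100$, $k=125$ and $q=4$. At
equal cost, the ratios are $4.2$ for truncation, about $4.85$ for
Frequent Directions, and about $3.36$ for Algorithm~\ref{alg:main}. If
the leaves send $d$ vectors and all other nodes send $2d$, then
$\gamma_q<3$ for every $q$. On the complete $n$-ary tree, the total
volume sent is then at most $1+1/n$ times that of \cite{IO}.

\section{Worst-Case Inputs}\label{sec:lower}

We now show that the constant in Theorem~\ref{thm:main} cannot be
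improved by a better choice of weights, or by passing more scalar
information up the tree.

\begin{definition}
A deterministic merge rule is \emph{spectral} if each node $v$ is handed
a reduced SVD $C_v=\sum_j\sigma_ju_jw_j^*$ and outputs multiples of some
of the $u_j$. The indices and the multiples may be arbitrary functions of
the tree, of $v$, and of all $\sigma_j$ and $w_j$ found at or below $v$.
The rule is \emph{basis-free} if each node outputs $C_vZ_v$, where $Z_v$
is an arbitrary function of the tree, of $v$, and of the matrices
$C_u^*C_u$ for $u$ at or below $v$.
\end{definition}

When the SVD is not unique, a spectral rule may be handed any valid one.
Theorem~\ref{thm:main} holds under this convention. Truncation, Frequent
Directions and Algorithm~\ref{alg:main} are spectral. Basis-free rules
need not keep singular vectors at all; column selection by pivoted QR is
an example.

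\subsection{A Symmetric Construction}

A rule of either kind cannot recognize a direction that it has discarded.
We may therefore run it first, and decide afterwards where the discarded
directions lie. Reusing whatever an algorithm has just discarded is the
idea behind the lower bound for paging in \cite{ST}. Here we combine it
with a symmetric arrangement of the children of each node.

Fix integers $D_1\ge\cdots\ge D_q\ge d$ and put $m_p=\min\{k_p,D_p\}$.
Let $n$ be any common multiple of the numbers $\binom{D_{p-1}}{m_p}$,
$2\le p\le q$, and put $D_0=nm_1$. We use the complete $n$-ary tree of
height $q$.

\emph{Upward pass.} To each node $v$ of depth $p$ we assign a matrix
$\tilde C_v$ with $D_p$ rows. At the leaves, $\tilde C_v=I$. Once these
matrices are known at and below $v$, the rule determines an output
$\tilde B_v$. For $p\ge1$, choose a subspace
$\mathcal P_v\subset\C^{D_p}$ of dimension $m_p$ that contains the range
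of $\tilde B_v$. Then choose an isometry $L_v$ from $\mathcal P_v$ onto a
coordinate subspace of $\C^{D_{p-1}}$. For $p\ge2$ we require that each
coordinate subspace of dimension $m_p$ occur equally often among $n$
siblings. For $p=1$ we require the $n$ subspaces to be mutually
orthogonal. The parent is assigned the concatenation of the matrices
$L_v\tilde B_v$.

For a spectral rule we keep all columns parallel to coordinate vectors.
This is possible by induction. The matrix $\tilde C_v\tilde C_v^*$ is
diagonal, so we may hand the rule an SVD whose left singular vectors are
coordinate vectors. We then take $\mathcal P_v$ to be a coordinate
subspace, and let $L_v$ map coordinate vectors to coordinate vectors.

\emph{Downward pass.} Split
$\C^D=\C^d\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_n$ into
coordinate subspaces with $\dim\mathcal H_i=D_1$, and let $\Pi_0$ project
onto $\C^d$. We choose isometries $J_v:\C^{D_p}\to\C^D$, starting at the
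root $r$. The map $J_r$ sends the coordinates used by the $i$th child to
coordinates of $\mathcal H_i$. If $v$ has parent $u$ and lies in the
subtree of the $i$th child of the root, we require
\begin{equation}\label{eq:compat}
  J_v=J_uL_v\ \text{ on }\mathcal P_v,\qquad
  \operatorname{range}J_v\subset\C^d\oplus\mathcal H_i .
\end{equation}
The extension of $J_v$ to $\mathcal P_v^\perp$ is otherwise free.
Finally, the block of $A$ at a leaf $v$ is the matrix $J_v$.

Let $V_v=J_vJ_v^*$. Write $V_v=P_v+T_v$, where $P_v$ projects onto
$J_v\mathcal P_v$, and $T_v$ is the projector of rank $D_p-m_p$ that we
are free to choose. Let $\omega_p$ be the average of
$\tr(\Pi_0V_v)/D_p$ over the nodes of depth $p$.

\begin{lemma}\label{lem:sym}
Let $B$ be the output of the rule on this input, and let $P$ project onto
its range. Then
\[
  \|A-(A)_d\|_\F^2\le(1-\omega_q)\|A\|_\F^2,\qquad
  \dist(B,A)^2\ge\|A-PA\|_\F^2\ge\Big(1-\frac dn\Big)\|A\|_\F^2 .
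\]
\end{lemma}

\begin{proof}
The first bound holds because $\Pi_0$ has rank $d$ and
$\|\Pi_0A\|_\F^2=\omega_q\|A\|_\F^2$.

An isometry applied on the left preserves inner products of columns,
singular values and right singular vectors. By \eqref{eq:compat} and
induction from the leaves, the run on $A$ therefore has
$C_v=J_v\tilde C_v$ and $B_v=J_v\tilde B_v$. Hence the range of $B$ lies
in $\mathcal H_1\oplus\cdots\oplus\mathcal H_n$. The compression of $G$
to this space is block diagonal, and each block has trace at most
$\|A\|_\F^2/n$. Since $\rank P\le d$, we get
$\tr(PG)\le d\|A\|_\F^2/n$. Lemma~\ref{lem:dist}(a) gives the rest.
\end{proof}

It remains to choose the dimensions $D_p$ and the projectors $T_v$ so
that $\omega_q$ is large.

\subsection{Spectral Rules}

\begin{thm}\label{thm:lower}
Let $q\ge1$, $k_1,\dots,k_q\ge d$ and $0<\varepsilon<1$. There is an $n$
such that every spectral rule on the complete $n$-ary tree of height $q$
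has an input with $\dist(B,A)>0$ and
\[
  \dist(B,A)^2\ge(1-\varepsilon)
  \Big(\frac1{\gamma_q}+\frac{2q}{\sqrt d}\Big)^{-1}
  \|A-(A)_d\|_\F^2 .
\]
Hence, as $d\to\infty$ with $q$ and the quotients $d/k_p$ fixed, the best
ratio that a spectral rule can have on all trees of height $q$ tends to
$\gamma_q$.
\end{thm}

\begin{proof}
Write $\beta_p=1-d/D_p$, and define
\[
  D_1=d+k_1,\qquad
  D_p=d+\big\lceil\min\{k_p,D_{p-1}\}\,\beta_{p-1}\big\rceil
  \quad(p\ge2).
\]
Then $\min\{k_p,D_{p-1}\}\le D_p\le D_{p-1}$. Hence
$m_p=\min\{k_p,D_{p-1}\}$ for $p\ge2$, and
\begin{equation}\label{eq:room}
  D_p-m_p\ge d-dm_p/D_{p-1}.
\end{equation}

We first estimate $\beta_q$. Let $f(y)=y/(d+y)$ and
$\Phi_p(\beta)=\min\{\beta,\beta/(\rho_p+\beta)\}$. Since $f'\le1/d$,
\[
  \beta_p=f(\lceil m_p\beta_{p-1}\rceil)
  \le f(m_p\beta_{p-1})+\frac1d=\Phi_p(\beta_{p-1})+\frac1d .
\]
On $[0,\infty)$ the function $\Phi_p$ is increasing and concave, with
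$0\le\Phi_p(\beta)\le\beta$, so it is $1$-Lipschitz. Moreover
$\Phi_p(1/\gamma_{p-1})=1/\gamma_p$ by \eqref{eq:gamma}, and
$\beta_1=1/\gamma_1$. It follows that $\beta_q\le1/\gamma_q+q/d$.

In the downward pass, let $J_v$ send the coordinate vectors of
$\mathcal P_v^\perp$ to coordinate vectors of $\C^d$ that are not yet in
its range, for as long as there are any. Send the others to unused
coordinate vectors of $\mathcal H_i$. With $a_v=\tr(\Pi_0P_v)$ and
$b_v=\tr(\Pi_0V_v)$, this gives
\[
  b_v=\min\{d,\ a_v+D_p-m_p\}.
\]
At depth $1$ we have $b_v=d$. Now let $v$ be a uniformly random child of
a node $u$ of depth $p-1\ge1$. The range of $P_v$ is spanned by a
uniformly random set of $m_p$ of the $D_{p-1}$ coordinate vectors in the
range of $V_u$. So $a_v$ is hypergeometric, with mean $b_um_p/D_{p-1}$
and variance at most $d$. By \eqref{eq:room},
\[
  d-b_v\le\Big(\frac{dm_p}{D_{p-1}}-a_v\Big)_+
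  \le(d-b_u)+|a_v-\E a_v| .
\]
The average of $d-b_v$ thus grows by at most $\sqrt d$ from one depth to
the next. Therefore
\[
  1-\omega_q\le\beta_q+\frac{q\sqrt d}{D_q}
  \le\frac1{\gamma_q}+\frac{2q}{\sqrt d}.
\]
Apply Lemma~\ref{lem:sym} with $n\ge d/\varepsilon$.
\end{proof}

\subsection{Basis-Free Rules}

A basis-free rule may keep a subspace in general position, so counting
coordinates is no longer possible. An eigenvalue comparison takes its
place, at the price of a constant factor. The resulting bound has the
right order for all $q$, $k$ and $d$.

\begin{thm}\label{thm:general}
Let $q\ge1$, $k_1=\cdots=k_q=k\ge d$ and $0<\varepsilon<1$. There is an
$n$ such that every basis-free rule on the complete $n$-ary tree of
height $q$ has an input with $\dist(B,A)>0$ and
\[
  \dist(B,A)^2\ge(1-\varepsilon)
  \Big(\frac{k+1-d}{k}+\frac4{q+3}\Big)^{-1}\|A-(A)_d\|_\F^2 .
\]
In particular, no such rule has a ratio below
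$\frac16\min\{q+1,\frac{k+1}{k+1-d}\}$ on all trees of height $q$.
\end{thm}

\begin{proof}
Take $t_p=\lceil2k/(p+1)\rceil$ and $D_p=k+t_p$, so that $m_p=k$. In the
downward pass, choose each $T_v$ to maximize $\tr(\Pi_0T_v)$. By Ky Fan's
principle, this maximum is the sum of the $t_p$ largest eigenvalues of
$(I-P_v)\Pi_0(I-P_v)$, where $p$ is the depth of $v$.

Let $u$ have depth $p$, with $1\le p<q$, and let $v$ be a child of $u$.
Choose a projector $\Pi'$ of rank $d$, depending only on $u$, with
$V_u\Pi_0V_u\preceq\Pi'\preceq V_u$. Since $P_v\preceq V_u$, we have
$P_v\Pi_0P_v\preceq P_v\Pi'P_v$. For any projector $K$ of rank $d$, the
eigenvalues of $(I-P_v)K(I-P_v)$ are the numbers $1-\lambda_j(P_vKP_v)$,
$1\le j\le d$, together with zeros. Hence the ordered eigenvalues of
$(I-P_v)\Pi_0(I-P_v)$ dominate those of
\[
  (I-P_v)\Pi'(I-P_v)=(V_u-P_v)\Pi'(V_u-P_v).
\]
This matrix has rank at most $t_p$, and $t_{p+1}\le t_p$. Thus
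\[
  \tr(\Pi_0T_v)\ge\frac{t_{p+1}}{t_p}\tr\big(\Pi'(V_u-P_v)\big).
\]
The average of $P_v$ over the children of $u$ is $(k/D_p)V_u$. Averaging
$\tr(\Pi_0V_v)=\tr(\Pi_0P_v)+\tr(\Pi_0T_v)$ therefore gives
\[
  D_{p+1}\omega_{p+1}\ge k\omega_p+t_{p+1}\,d/D_p .
\]
Put $s_p=t_p/D_p$ and $e_p=1-k\omega_p/d$. The last inequality becomes
\[
  e_{p+1}\le(1-s_{p+1})e_p+s_{p+1}s_p ,
  \qquad\text{where}\qquad
  \frac2{p+3}\le s_p\le\frac2{p+3}+\frac1k .
\]
We claim that $e_p\le4/(p+3)+1/k$. This holds for $p=1$ because
$e_1\le1$. If it holds for $p$, then
\[
  e_{p+1}\le\frac{4-2s_{p+1}}{p+3}+\frac1k\le\frac4{p+4}+\frac1k .
\]
Hence $1-\omega_q=1-d/k+de_q/k\le(k+1-d)/k+4/(q+3)$. Apply
Lemma~\ref{lem:sym} with $n\ge d/\varepsilon$. The last claim of the
theorem follows from $1/k\le2/(k+1)$.
\end{proof}

\section{Improvements without Oversampling}\label{sec:beyond}

In this section every message has $d$ columns, as in \cite{IO}. The
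inputs of Section~\ref{sec:lower} depend on the decisions of the rule,
and they use a widely branching tree. We show that the ratio can be made
sublinear in the depth if either feature is removed.

\subsection{Randomized Merging}

For $S\succeq0$ with eigenpairs $(\lambda_j,u_j)$, define
\[
  \tau(S)=\min_{0\le i<d}\ \frac1{d-i}\sum_{j>i}\lambda_j .
\]
By Ky Fan's principle, $\tau$ is a minimum of linear functions of $S$, so
$\tau(S+S')\ge\tau(S)+\tau(S')$. Also $\tau(S)\ge\lambda_d$, and
$\tau(S)=0$ exactly when $\rank S<d$. With $\tau=\tau(S)$, the definition
gives
\begin{equation}\label{eq:water}
  \sum_j\min\{\lambda_j,\tau\}
  =\min_{i\ge0}\Big(i\tau+\sum_{j>i}\lambda_j\Big)=d\tau .
\end{equation}

If $\tau=0$, put $\hat S=S$. Otherwise lay intervals of lengths
$\pi_j=\min\{1,\lambda_j/\tau\}$ end to end on $[0,d)$. Draw $\xi$
uniformly from $[0,1)$, and let $\mathcal I$ index the intervals that
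contain one of $\xi,\xi+1,\dots,\xi+d-1$. Then $|\mathcal I|=d$, and
$j\in\mathcal I$ with probability $\pi_j$. Put
\[
  \hat S=\sum_{j\in\mathcal I}\max\{\lambda_j,\tau\}\,u_ju_j^* .
\]
This is the unbiased truncation of Barnes, Cameron and Howard \cite{BCH};
see also \cite{FC,Benzing}, and \cite{Ting} for unbiased merging of
frequency counts. What we add is its error analysis on a tree. Clearly
$\E\hat S=S$ and $\lambda_d(\hat S)\ge\tau$. By \eqref{eq:water} we have
$\sum_{j\le d}(\tau-\lambda_j)_+=\sum_{j>d}\lambda_j$, and so
\begin{equation}\label{eq:var}
  \E\|\hat S-S\|_\F^2=\sum_j\lambda_j(\tau-\lambda_j)_+
  \le2\tau\sum_{j>d}\lambda_j\le2\tau\tr(QS).
\end{equation}

Let every node, including the root $r$, apply this rule to
$S_v=C_vC_v^*$ with an independent $\xi$, and output a factor of
$\hat S_v$ with $d$ columns. Let $U'\in\C^{D\times d}$ have orthonormal
columns whose span contains the range of $\hat S_r$.

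To obtain the singular values in the same pass, we use the standard
auxiliary sketch of \cite{TYUC}. Let $\Omega\in\C^{D\times2d}$ be an
independent standard complex Gaussian matrix, known to the leaves and the
root. The matrices $\Omega^*A^i(A^i)^*\Omega$ are summed along the tree,
which adds $4d^2$ numbers to each message. With
$X=(\Omega^*U')^\dagger\Omega^*A$, the root can then form $XX^*$, and it
returns $B=U'(XX^*)^{1/2}$.

\begin{thm}\label{thm:random}
For every $A$ and every tree of height $q$,
\begin{align*}
  \E\|A-U'U'^*A\|_\F^2&\le\big(1+\sqrt{2(q+1)}\big)\|A-(A)_d\|_\F^2,\\
  \E\dist(B,A)^2&\le2\big(1+\sqrt{2(q+1)}\big)\|A-(A)_d\|_\F^2 .
\end{align*}
\end{thm}

\begin{proof}
Let $G_v$ be the sum of $A^i(A^i)^*$ over the leaves at or below $v$. Put
$N_v=\hat S_v-G_v$ and $\tau_v=\tau(S_v)$. By induction,
$\E\hat S_v=\E S_v=G_v$. Summing over the children $c$ of $v$, we have
\[
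  \tau_v\ge\sum_c\tau(\hat S_c)\ge\sum_c\tau_c .
\]
In particular $\tau_v=0$ implies $N_v=0$, and we read $0/0$ as $0$. The
Cauchy--Schwarz inequality now gives
$\|\sum_cN_c\|_\F^2/\tau_v\le\sum_c\|N_c\|_\F^2/\tau_c$.

Condition on all random choices strictly below $v$. Then $\tau_v$ and the
$N_c$ are fixed, and $N_v=\sum_cN_c+(\hat S_v-S_v)$, where the last term
has mean zero. Hence \eqref{eq:var} yields
\[
  \E\frac{\|N_v\|_\F^2}{\tau_v}
  \le\sum_c\E\frac{\|N_c\|_\F^2}{\tau_c}+2\tr(QG_v).
\]
The numbers $\tr(QG_v)$ at any one depth sum to at most $\eta$, so
\begin{equation}\label{eq:noise}
  \E\big(\|N_r\|_\F^2/\tau_r\big)\le2(q+1)\eta .
\end{equation}

Let $H=I-U'U'^*$. Then $\hat S_rH=0$, so $GH=-N_rH$. Since $QG\succeq0$,
\[
  \|HA\|_\F^2=\tr(HQG)+\tr(H\Pi GH)\le\eta+\|H\Pi\|_\F\|N_r\|_\F .
\]
Both $\Pi$ and $U'U'^*$ have rank $d$, so $\|H\Pi\|_\F^2=\tr(QU'U'^*)$.
Also $\tau_rU'U'^*\preceq\hat S_r$. It follows that
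$\E(\tau_r\|H\Pi\|_\F^2)\le\E\tr(Q\hat S_r)=\eta$. Together with
\eqref{eq:noise} and the Cauchy--Schwarz inequality, this proves the
first bound.

For the second, condition on $U'$. Almost surely
$X-U'^*A=(\Omega^*U')^\dagger\Omega^*HA$, and the Gaussian matrices
$\Omega^*U'$ and $\Omega^*H$ are independent. A standard complex Gaussian
$s\times d$ matrix $\Gamma$ with $s>d$ satisfies
$\E\|\Gamma^\dagger\|_\F^2=d/(s-d)$; see \cite{TYUC}. With $s=2d$ we get
$\E\|X-U'^*A\|_\F^2=\|HA\|_\F^2$. Finally, $BB^*=(U'X)(U'X)^*$, so
\[
  \dist(B,A)^2\le\|A-U'X\|_\F^2=\|HA\|_\F^2+\|X-U'^*A\|_\F^2 .\qedhere
\]
\end{proof}

The first bound does not use the auxiliary sketch, and its constant is
below $q+1$ for every $q\ge3$. By Lemma~\ref{lem:sym}, the deterministic
lower bounds apply to this projection error as well.

\subsection{Incremental Updates}

Suppose now that the blocks arrive one at a time. Fix $0<\theta<1$ and
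put $\hat S_0=0$. For $t=1,\dots,M$, let
\[
  S_t=\hat S_{t-1}+A^t(A^t)^*,\qquad \delta_t=\lambda_{d+1}(S_t),\qquad
  \hat S_t=S_tP_t-\theta\delta_tP_t,
\]
where $P_t$ projects onto $d$ leading eigenvectors of $S_t$. Only $d$
vectors, their weights and the running sum $\Delta=\theta\sum_t\delta_t$
are stored. At the end we add the shrinkage back, as in the compensated
sketch of \cite{DGP}, and return $B$ with $BB^*=\hat S_M+\Delta P_M$.
The choice $\theta=0$ would give truncation, whose exact ratio here is
$M$, by the argument of Remark~\ref{rem:trunc}.

\begin{thm}\label{thm:chain}
This method has ratio $\max\{\theta^{-1}+4,\ 4(1-\theta)^{-M}\}$. For
large $M$, the choice $\theta=(\ln M-2\ln\ln M)/M$ gives the ratio
$(1+o(1))M/\ln M$, uniformly in $d$.
\end{thm}

\begin{proof}
Let $R_t=S_t(I-P_t)$ and $h_t=\tr(QP_t)$. Telescoping gives
$G=\hat S_M+\sum_tR_t+\theta\sum_t\delta_tP_t$, and hence
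\begin{equation}\label{eq:split}
  \eta=\sum_t\tr(QR_t)+\theta\sum_t\delta_th_t+\tr(Q\hat S_M).
\end{equation}
Since $P_t$ and $\Pi$ have equal rank,
$\tr(\Pi R_t)\le\delta_t\tr(\Pi(I-P_t))=\delta_th_t$ and
$\|P_t-\Pi\|_\F^2=2h_t$. Thus $\|P_t-P_M\|_\F^2\le4h_t+4h_M$, and
Lemma~\ref{lem:dist}(b) gives
\begin{align*}
  \dist(B,A)^2&\le\sum_t\tr R_t+\theta\sum_t\delta_t\|P_t-P_M\|_\F^2\\
  &\le\sum_t\tr(QR_t)+(\theta^{-1}+4)\,\theta\sum_t\delta_th_t
  +4\Delta h_M .
\end{align*}
To bound the last term, let $\mu_t=\lambda_d(\hat S_t)$. Then
\[
  \mu_t\ge(1-\theta)\lambda_d(S_t)\ge(1-\theta)\max\{\mu_{t-1},\delta_t\}.
\]
So $\delta_t\le(1-\theta)^{-(M-t+1)}\mu_M$, and summing over $t$ gives
$\Delta\le(1-\theta)^{-M}\mu_M$. Also $\mu_Mh_M\le\tr(Q\hat S_M)$.
Comparing term by term with \eqref{eq:split} proves the first claim. For
the stated $\theta$ we have $\theta^{-1}=(1+o(1))M/\ln M$ and
$(1-\theta)^{-M}=(1+o(1))M/\ln^2M$.
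\end{proof}

\section{Concluding Remarks}

For any prescribed message sizes, partial shrinkage replaces the
exponential factor in \eqref{eq:IO} by $\sqrt{\gamma_q}$, and for large
$d$ no spectral rule has a smaller constant. Its gain over
\eqref{eq:known} is at most a constant factor, as
Theorem~\ref{thm:general} shows it must be. When $k=d$ it coincides with
truncation, and the gains come from Section~\ref{sec:beyond}. These gains
are unbounded as the depth grows, provided that $d$ is large enough that
the ratio $d+1$ of Frequent Directions is not already smaller.

The lower bounds use a large branching number $n$. They settle the
question for estimates that, like \eqref{eq:IO}, do not depend on $n$,
but they do not determine the optimal constant for binary trees. We also
do not claim that the rates in Theorems~\ref{thm:random}
and~\ref{thm:chain} are optimal.

\end{document}
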